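# Limits of Improvement on the Linear Ridge Estimator of a High-Dimensional Normal Precision Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Ito and Kubokawa (2015) proposed the linear ridge estimator $\alpha(S+\gamma I)^{-1}+\beta I$ of a large precision matrix. We determine when it can be improved. Suppose that the data are normal, $p/N\to y\ne1$, and the population eigenvalues are bounded away from zero and infinity, with a non-degenerate limiting distribution $H$. A linear ridge estimator with fixed real coefficients then attains the asymptotic minimax risk over the unknown eigenvectors if and only if $H$ belongs to an explicit three-parameter family. The family is the same for the Frobenius, quadratic, squared error and entropy losses. More generally, if the optimal shrinkage function is rational under one of these losses, it is rational of the same degree under all four.

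For finite $N$ and $p$, we construct priors under which a linear ridge estimator with data-dependent coefficients is within $O(N^{-2})$ of the Bayes risk, uniformly in $p$. In the opposite direction, under the quadratic loss and for large $y$, there are spectra at which every linear ridge estimator with fixed coefficients and $\gamma>0$ is almost as poor as the zero matrix. At the same spectra, a difference of two ridge estimators, not required to be positive definite, has limiting loss close to zero.

*Key words and phrases:* Bayes risk, Kummer distribution, linear ridge estimator, lower bound, nonlinear shrinkage, precision matrix, random matrix theory.

## 1 Introduction

When the dimension $p$ is comparable with the sample size $N$ and no structure is assumed, the precision matrix $\Sigma^{-1}$ is usually estimated by transforming the eigenvalues of the sample covariance matrix $S$. Ledoit and Péché (2011) and Ledoit and Wolf (2012) identified asymptotically optimal transformations. These depend on the whole population spectrum and are delicate to estimate, so rules with few parameters remain attractive. Examples are the ridge estimator of Wang, Pan, Tong and Zhu (2015) and the linear estimator of Bodnar, Gupta and Parolya (2016).

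Ito and Kubokawa (2015) combined these two in the linear ridge estimator
$$\Omega^{LR}=\alpha(S+\gamma I)^{-1}+\beta I .$$
Under the loss $p^{-1}\|\Omega\Sigma-I\|_F^2$, they studied its limiting loss and that of the best nonlinear rule, and their simulations found the two to be close. They also discussed three other losses. For one of these, the quadratic loss, they could not derive the nonlinear rule. Their work leaves open whether the linear ridge estimator only approximates the optimum or can equal it.

The closest earlier result concerns $\beta=0$. For an inverse Wishart population, optimal shrinkage of the covariance matrix is linear, so that its inverse is a ridge estimator; see Bun, Bouchaud and Potters (2017). For general spectra, Bodnar, Derumigny and Parolya (2026) approach the optimum by polynomial rules of growing order. In spiked regression models, Lecoiu, Mukherjee and Sur (2026) show that finitely many self-distillation steps are exactly optimal. We know of no earlier example in which a linear ridge estimator with $\alpha,\beta,\gamma>0$ is optimal, and of no characterization of such spectra.

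In this paper we give this characterization for normal data with bounded spectra, for all four losses at once. The main step is that rationality of the optimal rule, and its degree, do not depend on which of the four losses is used. We also prove a finite-sample lower bound in every dimension, and show that the gap can be as large as possible under the quadratic loss.

Section 2 describes the framework and a lower bound for all estimators. Section 3 contains the characterization and the finite-sample bound. Examples at the two extremes are given in Section 4 and remarks in Section 5. The proofs are collected in the Appendix.

## 2 Basic Framework

### 2.1 Preliminaries from random matrix theory

We use the following assumptions and suppress the subscript $p$.

**(A1)** $p/N\to y\in(0,1)\cup(1,\infty)$.

**(A2)** $\boldsymbol y_1,\dots,\boldsymbol y_N$ are independent $\mathcal N_p(0,\Sigma)$, and $S=N^{-1}\sum_i\boldsymbol y_i\boldsymbol y_i^{\mathrm T}$.

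**(A3)** The eigenvalues of $\Sigma$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, and their empirical distribution converges to $H$.

Let $t_i=\int t^i\,dH$. Let $F$ be the limiting spectral distribution of $S$, with support $\Lambda$ and Stieltjes transform $m_F(z)=\int r_z\,dF$, where $r_z(x)=1/(x-z)$. Put $\Lambda_+=\Lambda\setminus\{0\}$ and
$$h(z)=\frac1{1-y-yzm_F(z)},\qquad w(z)=zh(z),\qquad Z(X)=X+yt_1+y\int\frac{t^2\,dH(t)}{X-t}.$$

We use the following results of Silverstein (1995) and Silverstein and Choi (1995). The set $\Lambda_+$ is compact in $(0,\infty)$. The law $F$ has mass $\max(1-1/y,0)$ at zero and a continuous density on $(0,\infty)$. The companion transform $-1/w$ extends continuously from $\mathbb C^+$ to $\mathbb R\setminus\{0\}$, and
$$Z(w(z))=z,\qquad z\notin[0,\infty).\tag{2.1}$$

Since $Z(X)\to\infty$ as $X\to\infty$, the function $w$ is locally bounded. Hence it is holomorphic off $\Lambda_+$ and has continuous nonzero boundary values $w(x)$ on $\Lambda_+$, taken from above. If $y>1$, then $w(0)<0$. Writing $\widehat{\mathbb C}$ for the Riemann sphere, it also follows that
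$$h,\ \ 1/h,\ \ m_F,\ \ w-z+yt_1\ \text{ are holomorphic on }\widehat{\mathbb C}\setminus\Lambda,\text{ with values }1,1,0,0\text{ at }\infty.\tag{2.2}$$

Ledoit and Péché (2011) showed that $p^{-1}\operatorname{tr}[f(S)\Sigma^i]\to\int f\,d\nu_i$ for bounded continuous $f$, where $\nu_i$ has Stieltjes transform $\Theta_i=h\int t^i(t-w)^{-1}dH$. By (2.1),
$$y\Theta_0=\frac{1-y}z-\frac1w,\quad y\Theta_1=h-1,\quad y\Theta_2=h\,(w-z+yt_1),\quad \Theta_{-1}=\frac{\Theta_0}w-\frac{t_{-1}}z.\tag{2.3}$$
Since $\lambda_-\nu_i\le\nu_{i+1}\le\lambda_+\nu_i$, we may write $d\nu_1=\delta\,dF$, $d\nu_2=\psi\delta\,dF$ and $d\nu_{-1}=\theta\,dF$, with $\delta,\psi,1/\theta\in[\lambda_-,\lambda_+]$. The product $\psi\delta$ is the function $\phi$ of Ito and Kubokawa (2015).

Taking imaginary parts in (2.3) gives, on $\Lambda_+$,
$$\psi=w+\bar w-x+yt_1,\qquad \delta=\frac{w\bar w}x,\qquad \theta=\frac1w+\frac1{\bar w}-\frac{1-y}x.\tag{2.4}$$
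For $y>1$, the residues at zero give
$$\psi(0)=w(0)+yt_1,\qquad\delta(0)=\frac{w(0)}{1-y},\qquad\theta(0)=\frac1{w(0)}+\frac{yt_{-1}}{y-1}.\tag{2.5}$$

The quadratic loss needs one more limit. Formula (2.6) below is known from regularized mean testing; see Li, Aue and Paul (2020).

**Lemma 1.** *Under (A1)–(A3), there is a bounded, coercive, symmetric bilinear form $Q$ on $L^2(F)$ such that $p^{-1}\operatorname{tr}[f(S)\Sigma g(S)\Sigma]\to Q(f,g)$ in probability for bounded continuous $f,g$. For $z,\zeta<0$,*
$$Q(r_z,r_\zeta)=h(z)h(\zeta)\int x\,r_zr_\zeta\,\delta\,dF.\tag{2.6}$$

### 2.2 Setup of the problem

We consider the Frobenius, quadratic, squared error and entropy losses
$$L_1=p^{-1}\|\Omega\Sigma-I\|_F^2,\qquad L_2=p^{-1}\operatorname{tr}[(\Omega\Sigma-I)^2],$$
$$L_3=p^{-1}\|\Omega-\Sigma^{-1}\|_F^2,\qquad L_4=p^{-1}\{\operatorname{tr}[\Omega\Sigma]-\log|\Omega\Sigma|-p\}.$$
An estimator $\Omega$ is any measurable symmetric matrix function of the data. For $L_4$ it must be positive definite.

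Let $f$ be bounded and continuous, and for $L_4$ let $\inf f>0$. The loss and the risk of $f(S)$ converge to
$$\mathcal L_1(f)=1+\int(\psi f^2-2f)\delta\,dF,\qquad \mathcal L_2(f)=1+Q(f,f)-2\int f\delta\,dF,$$
$$\mathcal L_3(f)=t_{-2}+\int(f^2-2\theta f)\,dF,\qquad \mathcal L_4(f)=\int(\delta f-\log f-1)\,dF-\int\log t\,dH .$$
These limits involve only the values of $f$ on $\Lambda$, so $f$ may be truncated away from $\Lambda$ when necessary. Each $\mathcal L_j$ has a unique minimizer $f_j\in L^2(F)$. In particular,
$$f_1=1/\psi,\qquad f_3=\theta,\qquad f_4=1/\delta .$$
The minimum $\mathcal L_j^*=\mathcal L_j(f_j)$ is a lower bound for all estimators, even if the population eigenvalues are known.

**Lemma 2.** *Assume (A1)–(A3), and let $\mathcal O=\{O\Sigma O^{\mathrm T}:O\text{ orthogonal}\}$. For $j=1,\dots,4$,*
$$\inf_\Omega\ \sup_{\Sigma'\in\mathcal O}E_{\Sigma'}[L_j]\ \longrightarrow\ \mathcal L_j^* .$$

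The reduction to a Haar prior is classical; see Yekutieli, Xiang, Wallin and Bogdan (2026) for the resulting Bayes rules. Under regularity conditions on the spectrum, related oracle limits follow from Lin and Pan (2024) and Ding, Li and Yang (2024). We give a direct proof that covers every $H$ and also the loss $L_2$.

## 3 Optimality of the Linear Ridge Estimator

### 3.1 Rational shrinkage functions

Let $\mathcal R$ be the set of real rational functions with no pole on $\Lambda$. The degree of such a function is its number of poles in $\widehat{\mathbb C}$, counted with multiplicity. For example, a constant plus $r$ distinct nonzero ridge terms has degree $r$. We identify functions that agree $F$-almost everywhere.

**Theorem 1.** *Assume (A1)–(A3). If one of $f_1,\dots,f_4$ belongs to $\mathcal R$, then all four do. They have the same degree and the same value, possibly infinite, at infinity.*

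### 3.2 Spectra for which the lower bound is attained

A *linear ridge function* is a function $\beta+\alpha/(x+\gamma)$ with real coefficients and $-\gamma\notin\Lambda$. Let $\mathcal K_y$ be the set of probability distributions $H$ of the form
$$y\,dH(t)=\frac{(\beta t+e)\sqrt{(b-t)(t-a)}}{2\pi t^2(1-\beta t)}\,\mathbb I_{(a,b)}(t)\,dt+\epsilon\,|1+e|\sqrt{(1-\beta a)(1-\beta b)}\;d\mathbb D_{1/\beta}(t).\tag{3.1}$$
Here $\mathbb D_x$ is the unit mass at $x$, $0<a<b$ and $\epsilon\in\{0,1\}$. The real numbers $\beta,e$ satisfy $(\beta t+e)(1-\beta t)>0$ on $(a,b)$, and the second term is absent unless $\beta>0$. Requiring total mass one leaves three free real parameters.

**Theorem 2.** *Assume (A1)–(A3), suppose that $H$ is not a point mass, and fix $j\in\{1,2,3,4\}$. Some linear ridge function attains $\mathcal L_j^*$ if and only if $H\in\mathcal K_y$. In that case, put*
$$\gamma_0=e\sqrt{ab},\qquad c=1+e-\beta\Big(\frac{a+b}2+yt_1\Big),\qquad\gamma_1=(1-y)\gamma_0+cyt_1 .$$
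*Then*
$$f_1=\frac{\beta x+c}{x+\gamma_1},\quad f_2=\beta+\frac{c-\beta\gamma_0}{h(-\gamma_0)(x+\gamma_0)},\quad f_3=\frac{\beta x+c+y(1-\beta t_1)}{x+\gamma_0},\quad f_4=\frac{\beta x+c}{x+\gamma_0}.\tag{3.2}$$
*If $\beta>0$ and $e>0$, all four functions have $\alpha>0$ and $\gamma>0$.*

The case $\beta=0$ of (3.1) is the inverse Wishart spectrum. The known example is therefore the only non-degenerate one in which the ridge estimator is optimal. For $0<\beta\le1/b$, the variable $1/(\beta t)-1$ has a law of the free Kummer form; see Świeca (2024).

Outside $\mathcal K_y$, tuning the coefficients within a bounded range does not close the gap. Suppose that $(\alpha,\beta,\gamma)$ is chosen from the data within a fixed compact subset of $\mathbb R^2\times(0,\infty)$, or of $(0,\infty)^3$ for $L_4$. The loss is uniformly Lipschitz on that set, so it converges uniformly to a continuous limit. If $H$ is non-degenerate and $H\notin\mathcal K_y$, Theorem 2 shows that the minimum of this limit exceeds $\mathcal L_j^*$. Hence the lower limit of the risk also exceeds $\mathcal L_j^*$.

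### 3.3 A Bayesian lower bound in finite samples

Ito and Kubokawa (2015) motivated their estimator by a prior that mixes a point mass and a Wishart law. We instead add a constant matrix to a Wishart matrix. Fix an integer $k\ge1$ and $\beta,\gamma>0$, and let
$$\Sigma^{-1}=\beta I+W,\qquad W=\sum_{i=1}^k\xi_i\xi_i^{\mathrm T}.$$
Let $\pi$ be the prior under which $(\xi_1,\dots,\xi_k)$ has density proportional to
$$|\beta I+W|^{-N/2}\exp\Big(-\frac{N\gamma}2\sum_i\|\xi_i\|^2\Big).$$
It is proper because $|\beta I+W|\ge\beta^p$. For $k\ge p$, the matrix $W/\beta$ has a matrix Kummer law; see Piliszek and Kołodziejek (2017).

The determinant cancels against the likelihood. Given the data, the $\xi_i$ are therefore independent $\mathcal N_p(0,R)$, where $R=N^{-1}(S+\gamma I)^{-1}$. Let $\bar\kappa,\bar d,\bar\tau$ be the posterior means of
$$\kappa=k-\operatorname{tr}[W\Sigma],\qquad d=\operatorname{tr}[W\Sigma^2],\qquad\tau=\operatorname{tr}[R\Sigma].$$
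Define the linear ridge estimators $\Omega_j=\hat\alpha_j(S+\hat\gamma_jI)^{-1}+\beta I$ as follows.

| $j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $N\hat\alpha_j$ | $\bar\kappa-\beta\bar d$ | $\bar\kappa/(1+\bar\tau)$ | $k$ | $\bar\kappa$ |
| $\hat\gamma_j$ | $\gamma+\bar d/N$ | $\gamma$ | $\gamma$ | $\gamma$ |

**Theorem 3.** *Assume only (A2), with arbitrary $N,p\ge1$, and put $\eta=1/(N\beta\gamma)$. For each $j$ and every estimator $\Omega$,*
$$\int E_\Sigma[L_j(\Omega)]\,d\pi\ \ge\ \int E_\Sigma[L_j(\Omega_j)]\,d\pi-9\eta^2 .$$
*For $j=3$ the term $9\eta^2$ can be omitted. Moreover, $(k/N)(1+p\eta)^{-2}\le\hat\alpha_j\le k/N$.*

Thus no estimator has risk smaller than that of $\Omega_j$ by more than $9\eta^2$ at every $\Sigma$, however large $p$ is. The last assertion shows that $\hat\alpha_j$ stays of order one when $k$ and $p$ are proportional to $N$.

## 4 Examples

### 4.1 No room for improvement

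Fix $y\neq1$ and $0<a<b$, and take $\epsilon=0$. For small $\beta>0$, the right side of (3.1) has mass less than $y$ at $e=0$, and this mass increases linearly in $e$. Hence every aspect ratio $y\ne1$ and every such interval admit spectra for which a linear ridge estimator with positive coefficients is optimal.

For instance, $(a,b,\beta,e)=(1,4,1/5,44)$ gives $y=10$, $yt_1=89/4$ and
$$H'(t)=\frac{(t+220)\sqrt{(4-t)(t-1)}}{20\pi t^2(5-t)},\qquad1<t<4 .$$
Under the Frobenius loss, the bound of Lemma 2 is attained by
$$20.2275\,(S+99.1125\,I)^{-1}+0.2\,I,$$
where the decimals are exact.

The beta spectra on $[1,10]$ simulated by Ito and Kubokawa (2015) are not in $\mathcal K_y$. Indeed, the logarithmic derivative of the density in (3.1) is a rational function with a pole at zero, and that of a beta density on $[1,10]$ has no such pole. In those designs, no linear ridge function is optimal under any of the four losses.

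### 4.2 The largest possible improvement

The zero matrix has quadratic loss one. So the gap between the best linear ridge function and $\mathcal L_2^*$ is at most one, and this bound is sharp.

**Theorem 4.** *For every $\varepsilon>0$, there are $y>1$ and a three-point distribution $H$ such that, under (A1)–(A3),*

1. *$\mathcal L_2\big(\beta+\alpha/(x+\gamma)\big)\ge1-\varepsilon$ for all $\alpha,\beta\in\mathbb R$ and $\gamma>0$;*
2. *$\mathcal L_2\big(\alpha/(x+\gamma)-\alpha'/(x+\gamma')\big)\le\varepsilon$ for some $\alpha,\alpha',\gamma,\gamma'>0$.*

Positive definiteness is not imposed in either part.

## 5 Concluding Remarks

We have found all non-degenerate spectra at which a linear ridge function is asymptotically optimal, and shown that they are the same for four losses. Theorems 1, 2 and 4 concern the functionals $\mathcal L_j$, which depend only on $(y,H)$. Normality is used in an essential way in the proofs of Lemma 2 and Theorem 3, where arbitrary estimators compete.

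We have not determined the size of the gap under the Frobenius loss when $H\notin\mathcal K_y$, nor whether the order $N^{-2}$ in Theorem 3 is sharp. The coefficients in that theorem are built from posterior means, and differ from the plug-in coefficients of Ito and Kubokawa (2015).

## A Appendix

### A.1 Proof of Lemma 1

For $z<0$, let $G_z=(S-zI)^{-1}$, and let $G_{z,i}$ be the same matrix with the $i$th summand of $S$ removed. The Sherman–Morrison formula gives
$$\frac1p\operatorname{tr}[G_zSG_\zeta\Sigma]=\frac1N\sum_{i=1}^N\frac{p^{-1}\boldsymbol y_i^{\mathrm T}G_{\zeta,i}\Sigma G_{z,i}\boldsymbol y_i}{(1+N^{-1}\boldsymbol y_i^{\mathrm T}G_{z,i}\boldsymbol y_i)(1+N^{-1}\boldsymbol y_i^{\mathrm T}G_{\zeta,i}\boldsymbol y_i)} .$$
Each normalized quadratic form has conditional variance $O(1/N)$. Restoring the $i$th summand changes its conditional mean by $O(1/N)$. Hence the numerator differs from $p^{-1}\operatorname{tr}[G_z\Sigma G_\zeta\Sigma]$ by $o(1)$ in mean square. The factors in the denominator are at least one and tend to $h(z)$ and $h(\zeta)$ by (2.3). The left side tends to $\int xr_zr_\zeta\delta\,dF$, which proves (2.6).

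For symmetric $A,B$,
$$|\operatorname{tr}[A\Sigma B\Sigma]|\le\lambda_+^2\|A\|_F\|B\|_F,\qquad\operatorname{tr}[A\Sigma A\Sigma]\ge\lambda_-^2\|A\|_F^2.$$
The span of $\{r_z:z<0\}$ is dense in $L^2(F)$ by uniqueness of Stieltjes transforms. The remaining assertions follow by approximation. □

### A.2 Proof of Lemma 2

Let $f$ be bounded and Lipschitz, with values in $[1/\lambda_+,1/\lambda_-]$ if $j=4$. Such functions approximate $f_j$ in $L^2(F)$. The risk of $B=f(S)$ is constant on $\mathcal O$ and tends to $\mathcal L_j(f)$. This gives the upper bound.

For the lower bound, give $\Sigma$ the uniform prior on $\mathcal O$, write $K=\Sigma^{-1}$, and denote posterior means by bars. For $j=1,\dots,4$, the gradient $A$ of $pL_j$ at $B$ is, respectively,
$$B\Sigma^2+\Sigma^2B-2\Sigma,\qquad2\Sigma B\Sigma-2\Sigma,\qquad2B-2K,\qquad\Sigma-B^{-1}.$$
Its operator norm is bounded.

Work in an eigenbasis of $S$, with eigenvalues $\ell_i$. The posterior density on $\mathcal O$ is proportional to $\exp(-\frac N2\sum_i\ell_iK_{ii})$. It is invariant under sign changes of coordinates, so $\bar\Sigma$ is diagonal and $\bar A=\operatorname{diag}(a_i)$.

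The posterior loss of $B$ exceeds its minimum by at most $Cp^{-1}\sum_ia_i^2$, where $C$ depends only on $\lambda_-$. For $j\le3$ this is strong convexity. For $j=4$ the excess is $p^{-1}\sum_i(\rho_i-1-\log\rho_i)$ with $\rho_i=f(\ell_i)\bar\Sigma_{ii}$, and we use
$$\rho-1-\log\rho\le(\rho-1)^2/\rho.\tag{A.1}$$

We next show that the $a_i$ cannot oscillate rapidly. Let $J$ generate rotations in the coordinate plane $(i,l)$, and differentiate along $e^{sJ}\Sigma e^{-sJ}$ with $S$ fixed. The log density has derivative $-N(\ell_i-\ell_l)K_{il}$. Since $A$ is equivariant under joint conjugation of $(\Sigma,B)$, the derivative of $A_{il}$ is
$$A_{ll}-A_{ii}+O(\|JB-BJ\|)=A_{ll}-A_{ii}+O(|\ell_i-\ell_l|).$$
Integration by parts under the uniform measure gives
$$|a_i-a_l|\le c_{il}|\ell_i-\ell_l|,\qquad c_{il}=C_1+N\,\overline{|K_{il}A_{il}|}.$$
By the Cauchy–Schwarz inequality, $\sum_{i,l}c_{il}\le C_2p^2$. The constants $C_1,C_2$ may depend on $f$.

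With probability tending to one, all $\ell_i$ lie in $[0,T)$ for a fixed integer $T$. Partition this interval into dyadic cells of length $2^{-m}$, and write $i\sim_ml$ if $\ell_i$ and $\ell_l$ share a cell. Summing a geometric series gives
$$\sum_{m=1}^M2^m\sum_{i\sim_ml}|a_i-a_l|\le2C_2p^2 .$$
Hence some $m\le M$ contributes at most $2C_2p^2/M$.

At that level, consider the cells with at least $p2^{-m}M^{-1/2}$ eigenvalues. In these cells, the absolute deviations of the $a_i$ from their cell averages sum to at most $2C_2pM^{-1/2}$. The other cells contain at most $TpM^{-1/2}$ eigenvalues in all. The $a_i$ are bounded, and refinement reduces squared deviations. Therefore
$$\frac1p\sum_ia_i^2\le\sum_{\mathcal I}\frac{\big(p^{-1}\sum_{\ell_i\in\mathcal I}a_i\big)^2}{p^{-1}\#\{i:\ell_i\in\mathcal I\}}+O(M^{-1/2}),\tag{A.2}$$
where $\mathcal I$ runs over the occupied cells of level $M$.

Let $g_f$ be the gradient of $\mathcal L_j$ at $f$ in $L^2(F)$. By Section 2.1, $p^{-1}\operatorname{tr}[A\,g(S)]\to\int g\,g_f\,dF$ in mean for bounded continuous $g$. This extends to indicators of cells, because $F$ has no atom in $(0,\infty)$. Convergence in mean is preserved by taking posterior means.

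The sum in (A.2) thus tends to $\sum_{\mathcal I}(\int_{\mathcal I}g_f\,dF)^2/F(\mathcal I)\le\|g_f\|^2$. Cells with $F(\mathcal I)=0$ contribute nothing, since the $a_i$ are bounded. Letting $M\to\infty$, the lower limit of the Bayes risk is at least $\mathcal L_j(f)-C\|g_f\|^2$. This tends to $\mathcal L_j^*$ as $f\to f_j$. □

### A.3 Proof of Theorem 1

The reflection argument below is the usual route to algebraic equations in matrix models; compare Brézin, Itzykson, Parisi and Zuber (1978).

**[1] Continuation.** Suppose that one of $\psi,\delta,\theta$ agrees on $\Lambda_+$ with a real rational function. Consider the equations
$$\tilde\psi=v+(w-z+yt_1),\qquad\tilde\delta=hv,\qquad\tilde\theta=\frac1v-ym_F=\frac1v+\frac1w-\frac{1-y}z.\tag{A.3}$$
Insert the given rational function in its equation and solve for $v$. Then define the other two functions by the remaining equations.

The function $v$ is meromorphic on $\widehat{\mathbb C}\setminus\Lambda_+$ and satisfies $v(\bar z)=\overline{v(z)}$. By (2.4), it has continuous boundary values $\bar w\neq0$ on $\Lambda_+$ from above. So $\tilde\psi,\tilde\delta,\tilde\theta$ have the real boundary values $\psi,\delta,\theta$ on $\Lambda_+$, and they are also real at nearby real points. By the reflection principle they extend holomorphically across $\Lambda_+$. Being meromorphic on $\widehat{\mathbb C}$, all three are rational.

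**[2] The atom at zero.** By (A.3), $w(z)$ and $v(z)$ are the roots $X$ of
$$X^2-\{\tilde\psi(z)+z-yt_1\}X+z\tilde\delta(z)=0.\tag{A.4}$$
By (2.1), this holds with $z=Z(X)$ on the open set $w(\mathbb C^+)$. It therefore holds as a meromorphic identity for $X\in\mathbb C\setminus\operatorname{supp}H$.

Now $Z(X)=(1-y)X-yt_{-1}X^2+O(X^3)$. Its local inverse at zero solves (A.4), and so equals $w$ or $v$. If $y>1$, it equals $v$, because $w(0)\ne0$. Then, as $z\to0$,
$$\frac vz\to\frac1{1-y},\qquad\frac1v-\frac{1-y}z\to\frac{yt_{-1}}{y-1}.$$
Hence the functions in (A.3) take the values (2.5) at zero. For either range of $y$, we conclude that $f_1,f_3,f_4\in\mathcal R$.

**[3] Degrees.** The functions $\tilde\psi,\tilde\delta,\tilde\theta$ have no zeros or poles on $\Lambda$. By (2.2) and (A.3), the poles of both $\tilde\psi$ and $\tilde\delta$ are the poles of $v$ outside $\Lambda$, with multiplicity. Likewise, the poles of both $\tilde\theta$ and $1/\tilde\delta$ are the zeros of $v$ outside $\Lambda$. Taking reciprocals preserves the degree. So $f_1,f_3,f_4$ have equal degrees, and each has the value $1/v(\infty)$ at infinity.

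**[4] The quadratic loss.** For $f\in\mathcal R$, let $\mathcal Tf\in\mathcal R$ be the sum of the principal parts of $hf$ at its finite poles outside $\Lambda$ and its polynomial part at infinity. Thus $\mathcal Tf-hf$ is holomorphic off $\Lambda$ and vanishes at infinity. This operator plays the role of the singular integral operator used by Robinson and Latimer (2025) for Hotelling's test when $y<1$.

By (2.2), $\mathcal T$ preserves the poles, their orders and the value at infinity. It is a bijection of $\mathcal R$, whose inverse is obtained by replacing $h$ with $1/h$. Also, $\mathcal T1=1$ and $\mathcal Tr_\zeta=h(\zeta)r_\zeta$.

Extend $Q$ to be complex bilinear. Both sides of (2.6) are holomorphic in $\zeta\in\mathbb C\setminus\Lambda$, so they agree there. Multiply by $-f(\zeta)/(2\pi i)$ and integrate over a contour that surrounds $\Lambda$ and no pole of $f$. Cauchy's formula gives
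$$Q(f,r_z)=h(z)\int x\,r_z\,(\mathcal Tf)\,\delta\,dF .$$
On the other hand, (2.3) gives $\int r_z\delta\,dF=h(z)\int x\,r_z\,dF$.

A function $f$ minimizes $\mathcal L_2$ exactly when $Q(f,r_z)=\int r_z\delta\,dF$ for all $z<0$. By uniqueness of Stieltjes transforms, for $f\in\mathcal R$ this means that $\delta\,\mathcal Tf=1$ on $\Lambda_+$.

If $f_2\in\mathcal R$, then $\delta$ is therefore rational on $\Lambda_+$, and steps [1]–[3] apply. Conversely, if $f_4\in\mathcal R$, then $f_2=\mathcal T^{-1}f_4$. □

### A.4 Proof of Theorem 2

**[1] Necessity.** Suppose that $f_j$ is a linear ridge function with intercept $\beta$. If it were constant, Theorem 1 would give $\psi=\delta=1/\beta$. Then $t_2=t_1^2$, and $H$ would be a point mass. So all four functions have degree one.

By Section A.3, $\tilde\psi$ and $\tilde\delta$ have the same pole, and their ratio tends to one at infinity. Hence, for some real $c,\gamma_0,\gamma_1$,
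$$\tilde\delta=\frac{z+\gamma_0}{\beta z+c},\qquad\tilde\psi=\frac{z+\gamma_1}{\beta z+c}.$$
Multiplying (A.4) by $\beta z+c$ and collecting powers of $z$ gives
$$(1-\beta X)z^2+P(X)z+X(cX-\gamma_1+cyt_1)=0,\tag{A.5}$$
where $P(X)=\beta X^2-(1+c-\beta yt_1)X+\gamma_0$.

Let $\Delta(X)$ be the discriminant of (A.5) in $z$. It is a real polynomial of degree at most four. Since (A.5) holds with $z=Z(X)$, the function $V=2(1-\beta X)Z+P$ satisfies
$$V^2=\Delta,\qquad V(X)=-\beta X^2+(1-c-\beta yt_1)X+O(1)\quad(X\to\infty).\tag{A.6}$$
In particular, $V$ extends continuously from $\mathbb C^+$ to $\mathbb R$. By Stieltjes inversion, apart from a possible atom at $1/\beta$, the law $H$ has density
$$H'(t)=-\frac{\Im V(t)}{2\pi yt^2(1-\beta t)}.\tag{A.7}$$
The set $U=\{t\in\mathbb R:\Delta(t)<0\}$ is therefore contained in $\operatorname{supp}H$. It is nonempty because $H$ is not a point mass.

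We claim that $1-\beta t$ does not vanish on the convex hull of $U$. Assume $\beta\ne0$, and let $x_+=\max\Lambda$. The functions $w$ and $v$ map $[x_+,\infty]$ continuously into the projective real line. They agree at $x_+$, and take the values $\infty$ and $1/\beta$ at infinity.

At every finite value $X$ that they take at a finite $x$, (A.5) gives
$$\Delta(X)=\{2(1-\beta X)x+P(X)\}^2\ge0.$$
Also $\Delta(1/\beta)=P(1/\beta)^2\ge0$. So a connected set avoiding $U$ joins $1/\beta$ to $\infty$, which proves the claim.

By (A.7), $\Im V$ now has constant sign on $U$. If $\Delta$ had four simple real zeros, $\Im V$ would have opposite signs on the two components of $U$. Non-real zeros of $\Delta$ have even order, since $V$ is holomorphic there. As $U$ is bounded and nonempty, $\Delta$ has exactly two zeros of odd order, $0<a<b$. Thus, for some real $e$,
$$V(X)=-(\beta X+e)\sigma(X),\qquad\sigma(X)=\sqrt{(X-a)(X-b)}\sim X.\tag{A.8}$$
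Equation (A.7) gives the density and the sign condition in (3.1).

For $\beta>0$, taking the limit of $(X-1/\beta)Z(X)$ as $X\to1/\beta$ vertically gives
$$yH(\{1/\beta\})=\tfrac\beta2\{P(1/\beta)-V(1/\beta)\}.\tag{A.9}$$
Since $P(1/\beta)=\pm V(1/\beta)$, this mass is either zero or
$$\beta|V(1/\beta)|=|1+e|\sqrt{(1-\beta a)(1-\beta b)}.$$
Hence $H\in\mathcal K_y$.

**[2] Sufficiency.** Let $H$ have the form (3.1). Define $V$ by (A.8), and put $P=V-2(1-\beta X)Z$. The measure $(1-\beta t)yt^2\,dH$ has density $(\beta t+e)\sqrt{(b-t)(t-a)}/(2\pi)$, and
$$\int_a^b\frac{\sqrt{(b-t)(t-a)}}{\pi(X-t)}\,dt=X-\frac{a+b}2-\sigma(X).$$
Hence the terms containing $\sigma$ cancel, and $P$ is a real polynomial of the form $\beta X^2+O(X)$. By the definition of $P$,
$$(1-\beta X)Z^2+PZ=\frac{V^2-P^2}{4(1-\beta X)}.\tag{A.10}$$
The numerator is a polynomial of degree at most three, or at most two if $\beta=0$.

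For $\beta\neq0$ the numerator vanishes at $1/\beta$. Indeed, if there is no atom, then $P=V$ at that point. If there is an atom, note that $1+e=(1-\beta t)+(\beta t+e)$ has the sign of $\sigma(1/\beta)$. So $V(1/\beta)<0$, and (A.9) gives $P=-V$ at that point.

The right side of (A.10) is thus a polynomial of degree at most two. It vanishes at zero because $Z(0)=0$, so we can write it as $-X(cX+c')$. Put $X=w(x)$ in (A.10). Then $w(x)$ solves a real equation of degree at most two, with coefficient $\beta x+c$ for $X^2$ and constant term $x\{x+P(0)\}$.

For $F$-almost every $x>0$, $w(x)$ is non-real and the constant term is nonzero. The roots are then $w$ and $\bar w$, and (2.4) gives
$$\delta(x)=\frac{x+P(0)}{\beta x+c}.$$
By Section A.3, every $f_j$ belongs to $\mathcal R$, has degree at most one, and equals $\beta$ at infinity. It is therefore a linear ridge function.

**[3] The coefficients.** Step [1] now applies. It returns the same $a,b,e$, since these are determined by $H$ and $\beta$. We have $\gamma_0=P(0)=V(0)=e\sqrt{ab}$. Comparing the linear terms in (A.6) and (A.8) gives the stated $c$. Substituting $z=(1-y)X+O(X^2)$ in (A.5) gives the stated $\gamma_1$. This yields $f_1$ and $f_4$. The rest of (3.2) follows from
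$$\tilde\theta=\frac{\tilde\psi+z-yt_1}{z\tilde\delta}-\frac{1-y}z,\qquad f_2=\mathcal T^{-1}f_4 .$$

Finally, let $\beta,e>0$. Then $\gamma_0>0$ and $\operatorname{supp}H\subset(0,1/\beta]$. Since the $f_j$ depend only on $(y,H)$, we may take $\lambda_+=1/\beta$, which gives $f_1,f_3,f_4\ge\beta$ on $\Lambda$.

Hence $c>\beta\gamma_0$, and $\tilde\delta$ is increasing on $[0,\infty)$. It follows that $t_1=\int\delta\,dF\ge\gamma_0/c$, and so $\gamma_1=\gamma_0+y(ct_1-\gamma_0)>0$. The nonconstant functions $f_1,f_3,f_4$ therefore have $\alpha>0$. So does $f_2$, because $h(-\gamma_0)=1+y\Theta_1(-\gamma_0)>0$. □

### A.5 Proof of Theorem 3

In this subsection, expectations and variances are taken under the posterior. The estimators $\Omega_j$ have finite Bayes risks, so it suffices to bound the excess of their posterior losses over the minimum. Since $E[\Sigma^{-1}]=\beta I+kR=\Omega_3$, the excess is zero for $j=3$.

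Let $\omega_1,\dots,\omega_k$ be the eigenvalues of the Gram matrix $(\xi_i^{\mathrm T}\xi_l)$, and put $q_i=\beta/(\beta+\omega_i)$. Then $\kappa=\sum_iq_i$ and $\kappa-\beta d=\sum_iq_i^2$. We also have $E[k^{-1}\sum_i\omega_i]=\operatorname{tr}R\le\beta p\eta$ and $\tau\le p\eta$. Jensen's inequality gives the bounds on $\hat\alpha_j$.

**[1] Identities and variances.** For each $\xi=\xi_i$, the Jacobian of $\Sigma\xi$ with respect to $\xi$ is $(1-\xi^{\mathrm T}\Sigma\xi)\Sigma-\Sigma\xi\xi^{\mathrm T}\Sigma$. Gaussian integration by parts, summed over $i$, gives
$$E[W\Sigma]=R\,E[\kappa\Sigma-W\Sigma^2],\tag{A.11}$$
$$E[\Sigma W\Sigma]=E[\kappa\Sigma R\Sigma-\tau\Sigma W\Sigma-2\Sigma R\Sigma W\Sigma].\tag{A.12}$$
In (A.12), differentiation of the left factor $\Sigma$ contributes $-\tau\Sigma W\Sigma-\Sigma R\Sigma W\Sigma$.

The posterior law of $W$ does not involve $\beta$. We may therefore differentiate (A.11) in $\beta$, which gives
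$$E[\Sigma-\beta\Sigma^2]=R\,E[\kappa\Sigma^2-d\,\Sigma-2W\Sigma^3].\tag{A.13}$$

If a function of $W$ has symmetric gradient $\Gamma$, the Gaussian Poincaré inequality bounds its variance by $4E\operatorname{tr}[R\Gamma W\Gamma]$. The gradients of $\kappa,d,\tau$ are $-\beta\Sigma^2$, $(\beta I-W)\Sigma^3$ and $-\Sigma R\Sigma$. We use
$$R\preceq I/(N\gamma),\qquad \beta\Sigma\preceq I,\qquad \Sigma W\Sigma\preceq\Sigma,\qquad 4q^2(1-q)\le1\quad(0\le q\le1).$$
With $u^2=\bar d/(N\gamma)$, these give
$$\operatorname{Var}\kappa\le\min\{4u^2,\ \bar\tau,\ \eta\bar\kappa\},\qquad\operatorname{Var}d\le4u^2/\beta^2,\qquad\operatorname{Var}\tau\le4E\operatorname{tr}[(R\Sigma)^3]\le4\eta^2\bar\tau.\tag{A.14}$$

**[2] Frobenius loss.** We have $\Omega_1=(I+\bar dR)^{-1}(\beta I+\bar\kappa R)$. By (A.13), $E[(\Omega_1\Sigma-I)\Sigma]=E[X_1\Sigma]$, where
$$X_1=(R^{-1}+\bar dI)^{-1}\{(\bar\kappa-\kappa)\Sigma+(d-\bar d)I+2W\Sigma^2\}.$$
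For any matrix $D$ that depends only on the data,
$$p\,E[L_1(\Omega_1+D)-L_1(\Omega_1)]=E\big[\|D\Sigma+X_1\|_F^2-\|X_1\|_F^2\big]\ge-p\,E\|X_1\|^2,$$
where $\|\cdot\|$ is the operator norm. By (A.14) and $\|W\Sigma^2\|\le1/(4\beta)$,
$$(E\|X_1\|^2)^{1/2}\le\eta\,\frac{4u+1/2}{1+u^2}\le3\eta .$$

**[3] Quadratic loss.** By (A.12), $E[\Sigma(\Omega_2-\Sigma^{-1})\Sigma]=E[\Sigma^{1/2}X_2\Sigma^{1/2}]$, where
$$X_2=(1+\bar\tau)^{-1}\Sigma^{1/2}\{(\bar\kappa-\kappa)R+(\tau-\bar\tau)W+2R\Sigma W\}\Sigma^{1/2}.$$
Complete the square as in step [2], with $\Sigma^{1/2}D\Sigma^{1/2}$ in place of $D\Sigma$. The excess is at most $E\|X_2\|^2$. Since $\|\Sigma^{1/2}R\Sigma^{1/2}\|\le\eta$ and $\|W\Sigma\|\le1$, (A.14) gives
$$(E\|X_2\|^2)^{1/2}\le\eta\,\frac{3\sqrt{\bar\tau}+2}{1+\bar\tau}\le3\eta .$$

**[4] Entropy loss.** In an eigenbasis of $R$, the matrix $\bar\Sigma=E[\Sigma]$ is diagonal by sign symmetry. The Bayes rule is $\bar\Sigma^{-1}$. So the excess is $p^{-1}\sum_i(\rho_i-1-\log\rho_i)$, where $\rho_i=(\beta+\bar\kappa R_{ii})\bar\Sigma_{ii}$. By (A.11),
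$$\rho_i-1=R_{ii}\,E[(\bar\kappa-\kappa)\Sigma_{ii}+(W\Sigma^2)_{ii}].$$
We have $\Sigma_{ii}^2\le\Sigma_{ii}/\beta$ and $0\le(W\Sigma^2)_{ii}\le\min\{\Sigma_{ii},1/(4\beta)\}$. Using (A.14) and $R_{ii}\le\beta\eta$,
$$|\rho_i-1|\le R_{ii}\sqrt{\eta\bar\kappa\bar\Sigma_{ii}/\beta}+R_{ii}\sqrt{\bar\Sigma_{ii}/(4\beta)}\le\tfrac32\eta\sqrt{\rho_i}.$$
By (A.1), the excess is at most $9\eta^2/4$. □

### A.6 Proof of Theorem 4

For $\gamma>0$, put $s=-w(-\gamma)>0$, $u_s(t)=t/(t+s)$ and $g_s=r_{-\gamma}/h(-\gamma)$. Equation (2.1) becomes $\gamma=s(1-y\int u_s\,dH)$. The right side is increasing where it is positive. Thus the values $\gamma>0$ correspond exactly to the $s>0$ with $y\int u_s\,dH<1$.

By (2.3), the integral in (2.6) equals $y^{-1}[\{w(z)-w(\zeta)\}/(z-\zeta)-1]$. Together with (2.1) and the definition of $\Theta_i$, this gives
$$\int g_s\delta\,dF=\int u_s\,dH,\qquad Q(g_s,1)=\int tu_s\,dH,\qquad Q(g_s,g_{s'})=\frac{\int u_su_{s'}\,dH}{1-y\int u_su_{s'}\,dH}.\tag{A.15}$$

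Let $y>4$, $\rho=y^{-3/2}$ and $M\ge y$. Let $H$ put masses $1-2\rho,\rho,\rho$ at $1,M,2M$.

**[1] Linear ridge functions.** Write $f=\beta+\alpha_0g_s$ and $\varphi(t)=\beta t+\alpha_0u_s(t)$. By (A.15) and $Q(1,1)=t_2$,
$$\mathcal L_2(f)\ge\int(\varphi-1)^2\,dH .$$
Eliminating $\alpha_0$ and $\beta$ gives
$$\varphi(1)=\chi\frac{\varphi(M)}M-(\chi-1)\frac{\varphi(2M)}{2M},\qquad\chi=\frac{(2M-1)(M+s)}{M(1+s)} .$$
The constraint on $s$ implies $1+s>y$, so that $1\le\chi\le4M/y$.

With $\Phi=|\varphi(M)|+|\varphi(2M)|$, we get $|\int\varphi\,dH|\le5\Phi/y$ and $\int\varphi^2\,dH\ge\rho\Phi^2/2$. Hence, for every $M\ge y$,
$$\mathcal L_2(f)\ge1-10\Phi/y+\rho\Phi^2/2\ge1-50y^{-1/2}.$$

**[2] Two ridge terms.** Since $2y\rho<1$, all large $s$ satisfy the constraint, uniformly in $M$. Take $f=2s(g_s-g_{2s})$. As $M\to\infty$,
$$\int u_s\,dH\to2\rho+\frac{1-2\rho}{1+s},\qquad\int u_su_{s'}\,dH\to2\rho+\frac{1-2\rho}{(1+s)(1+s')}.$$
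Insert these limits in (A.15), expand $x/(1-yx)$ at $x=2\rho$, and let $s\to\infty$. The constant terms cancel, and the second-order terms contribute $O(s^{-2})$. Therefore
$$\int f\delta\,dF\to1-2\rho,\qquad Q(f,f)\to\frac{1-2\rho}{(1-2y\rho)^2}.$$
The resulting limit of $\mathcal L_2(f)$ tends to zero as $y\to\infty$. Choosing $y$, then $s$, and then $M$ sufficiently large proves both assertions. □
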